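\documentclass[final,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Ergodicity and capacity of one-sided finite-dimensional channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies one-sided causal channels with finite alphabets whose memory has finite linear dimension. The class contains all finite-state channels, indecomposable or not, and all channels with classical input and output and a finite quantum memory. Such a channel is proved to be ergodic if and only if, on every eventually periodic input, the input/output statistics are almost surely determined by the repeated word. For rational data, ergodicity is PSPACE-complete for finite-state channels and undecidable for channels with quantum memory. Every ergodic channel of the class obeys Shannon's coding theorem, with an exponential strong converse. For every channel of the class, ergodic or not, the strong converse threshold is the largest information rate of an ergodic component, and it can be computed from rational data.
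\end{abstract}

\end{frontmatter}

\section{Introduction}

Shannon's coding theorem identifies the best rate of reliable codes with the largest information rate of an input/output process. The usual proof applies the Shannon--McMillan--Breiman theorem to the joint law of input and output, called the hookup. For this purpose the hookup should be asymptotically mean stationary (AMS) and ergodic.

This requirement motivates Simon's analysis of one-sided AMS channels \cite{Simon}, and two questions lie behind it. Which channels are ergodic? Is ergodicity enough for the coding theorem? Finite-state channels are always AMS \cite{KR}. Even for them, however, the known checkable conditions for ergodicity are only sufficient, and the known proofs of Shannon's formula assume indecomposability or some continuity in the input.

Both questions are answered here for causal channels with finite alphabets and \emph{finite dimension}. This means that the channels obtained by conditioning on a finite input/output history span a finite-dimensional vector space. For these channels the following is proved.
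\begin{itemize}
\item The ergodic decomposition of the hookup with a stationary ergodic source is a limit of ergodic decompositions of hookups with periodic sources (Theorem~\ref{ThPeriodic}). Hence ergodicity is determined by the eventually periodic inputs (Corollary~\ref{CorCriterion}).
\item Ergodicity alone implies the coding theorem and an exponential strong converse. With or without ergodicity, the strong converse threshold is computable from rational data (Theorem~\ref{ThCoding}). In particular, Gallager's upper capacity is computable for every rational finite-state channel.
\item For rational data, ergodicity is PSPACE-complete when the memory is a finite set of states, and undecidable when it is a finite quantum system (Theorem~\ref{ThDecision}).
\end{itemize}

The difficulty is that the stationary mean of the hookup is not continuous in the source. When a long typical word is repeated, a little probability may leak from one ergodic component to another at each junction, and infinitely many junctions may then merge the components. The main step (Proposition~\ref{PropSplice}) finds cut points at which the leaks cannot accumulate.

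Section~\ref{SecRelated} discusses earlier work and Section~\ref{SecSources} fixes the notation. Section~\ref{SecFinite} introduces finite-dimensional channels and shows that they are AMS. The cut points are constructed in Section~\ref{SecSplice}. Sections~\ref{SecErgodic}, \ref{SecCapacity} and~\ref{SecDecision} contain the three theorems.

\section{Related works}\label{SecRelated}

AMS channels were introduced in \cite{FGK}. In \cite{KR}, Markov channels, which include finite-state channels, are shown to be AMS, and to be ergodic when indecomposable. Further sufficient conditions for ergodicity are given in \cite{GDG}. The conditions in \cite{Simon} reduce the ergodicity of a channel to that of a dominating channel. That paper also proposes to approach Markov channels through \cite{FS}, where sources of finite evolution dimension are shown to be AMS. This suggested the class studied here, although no result of \cite{Simon} is used. Ergodicity of a single hidden Markov source is characterized in \cite{SJ}.

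The coding theorem for indecomposable channels is due to \cite{BBT}. For general finite-state channels, \cite{Gallager} defines a lower and an upper capacity, which may differ. Coding theorems under continuity assumptions are given in \cite{GO,Kieffer}, and for certain AMS channels with finite input memory in \cite{Sujan}. The direct theorems of \cite{KW} assume a forgetful quantum memory; they allow quantum inputs and outputs, which are not considered here. The capacity of a general rational finite-state channel is not computable \cite{EP}. See \cite{BSP} for channels given by computable real numbers.

Several earlier results concern periodic approximation. Periodic measures are dense among stationary ones \cite{Partha}. Indecomposability, which involves only the state process, can be tested on periodic products \cite{Wolfowitz}. Finite-memory strategies are nearly optimal for partially observed decision processes with finitely many states \cite{CSZ}. That proof uses the finiteness of the set of possible supports, which is lost with a quantum memory. For general matrix products, extremal growth need not occur on any periodic sequence \cite{BM}. It does under algebraic assumptions on a norm, by a descending chain argument of \cite{LW}. That device is borrowed in Section~\ref{SecSplice}, where it is applied to ranks and needs no such assumption. A contrast between classical decidability and quantum undecidability was found for a different problem in \cite{EMG}.

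\section{Sources and Channels}\label{SecSources}

The alphabets $A$ and $B$ are finite, and $\Sigma=A^{\mathbb N}\times B^{\mathbb N}$. Every shift is denoted by $T$, and an event $F$ is \emph{invariant} if $T^{-1}F=F$. The word $x_j\cdots x_{n-1}$ is written $x_{[j,n)}$, and $[y]$ is the cylinder of a word $y$. Logarithms are in base 2.

\begin{definition}
A probability $\lambda$ on a sequence space is AMS if $\overline\lambda(F)=\lim_n\frac1n\sum_{j<n}\lambda(T^{-j}F)$ exists for every event $F$. It is ergodic if every invariant event has probability $0$ or $1$.
\end{definition}

A \emph{source} is a probability $\mu$ on $A^{\mathbb N}$. The source $u\mu$ emits the word $u$ and then a sample of $\mu$. For a nonempty word $v$, the \emph{periodic source} $\mu_v$ is the uniform law on the shifts of $v^\infty$.

\begin{definition}
A (causal) channel is a function $\nu(y|u)\geq0$, defined for words $u$ over $A$ and $y$ over $B$ of equal length, such that $\nu(\emptyset|\emptyset)=1$ and $\sum_b\nu(yb|ua)=\nu(y|u)$ for all $a\in A$.
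\end{definition}

A channel defines a kernel by $\nu(x,[y])=\nu(y|x_{[0,|y|)})$. The hookup is $\mu\nu(F)=\int\nu(x,F_x)\,d\mu$, where $F_x$ is the section of $F\subset\Sigma$ at $x$.

\begin{definition}
A channel $\nu$ is \emph{ergodic} if $\mu\nu$ is AMS and ergodic for every ergodic AMS source $\mu$. It is \emph{ergodic on stationary sources} if this holds for every stationary ergodic $\mu$.
\end{definition}

{\bf Remark.} The two notions differ, contrary to \cite[Corollary 1]{Simon}. Consider the channel on $\{0,1,\#\}$ that copies its input up to the first $\#$ and emits $\#$ ever after. It is ergodic on stationary sources. Its hookup with the ergodic AMS source that is uniform on $\{0^\infty,\#0^\infty\}$ is not ergodic. Both notions are treated below.

\medskip
For $\omega\in\Sigma$, let $\cE_n(\omega)=\frac1n\sum_{j<n}\delta_{T^j\omega}$. Let $\cE(\omega)$ be the weak limit of $\cE_n(\omega)$, or a fixed stationary law if there is no limit. Let $\iota(\omega)$ be the mutual information rate of $\cE(\omega)$. The functions $\cE$ and $\iota$ are invariant. The following facts are standard \cite{GK,Gray}.
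\begin{enumerate}
\item[(F1)] $\lambda$ is AMS if and only if there is a stationary $\eta$ such that every $\eta$-null invariant event is $\lambda$-null. Then $\overline\lambda$ is stationary and agrees with $\lambda$ on invariant events.
\item[(F2)] If $\lambda$ is AMS on $\Sigma$, then $\cE_n\to\cE$ a.s. The law $\cL(\lambda)$ of $\cE$ is the ergodic decomposition of $\overline\lambda$. It is a point mass if and only if $\lambda$ is ergodic.
\item[(F3)] If $\lambda$ is AMS on $\Sigma$ and $i_n$ is the information density of the first $n$ inputs and outputs, then $i_n/n\to\iota$ a.s.\ and in $L^1$.
\end{enumerate}

\section{Finite-dimensional channels}\label{SecFinite}

This section defines the class of channels and shows that its members are AMS.

Let operators $M_{u,y}$ act on the right on functions $z(\cdot|\cdot)$ by
$$
(zM_{u,y})(y'|u')=z(yy'|uu'),
$$
and put $P_u=\sum_{y}M_{u,y}$. Then $M_{uu',yy'}=M_{u,y}M_{u',y'}$ and $P_{uu'}=P_uP_{u'}$. The \emph{residuals} of $\nu$ are the channels $\nu M_{u,y}/\nu(y|u)$ with $\nu(y|u)>0$.

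\begin{definition}
A channel $\nu$ is finite-dimensional if its residuals span a real vector space $V$ of finite dimension $d$. The set of all channels belonging to $V$ is denoted by $\Delta$.
\end{definition}

Equivalently, there are square matrices $N_{a,b}$ and vectors $\pi,e$ such that
\begin{equation}\label{EqMatrix}
\nu(y|u)=\pi N_{u_0,y_0}\cdots N_{u_{n-1},y_{n-1}}e .
\end{equation}
The channel is \emph{rational} when it is given by such data with rational entries. For a \emph{finite-state channel}, $\pi$ is the initial law, $e$ is the vector of ones, and $N_{a,b}(s,s')$ is the probability of output $b$ and next state $s'$, given input $a$ and state $s$. For a channel with \emph{quantum memory}, $\pi$ is a density matrix, $e$ is the trace, and the $N_{a,b}$ are completely positive maps whose sum over $b$ preserves the trace. Tensor products show that the class is closed under cascading.

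From here to the end of Section~\ref{SecCapacity}, $\nu$ is a fixed finite-dimensional channel. The set $\Delta$ is convex and compact. It contains the residuals of its members, and $\Delta P_u\subset\Delta$. Choose a basis of $V$ made of residuals $z_i=\nu M_{u_i,y_i}/\nu(y_i|u_i)$, and let $z_*=\frac1d\sum_iz_i$. Coordinates in this basis are bounded on $\Delta$, so there is $c\geq1$ with
\begin{equation}\label{EqDom}
z(x,\cdot)\leq c\,z_*(x,\cdot)\qquad\text{for all }z\in\Delta,\ x\in A^{\mathbb N}.
\end{equation}

The value of $\psi\in V^*$ at $z$ is written $z\psi$, so operators act on $V^*$ on the left. Write $\psi\geq0$ if $z\psi\geq0$ on $\Delta$, and put $\|\psi\|=\max_{z\in\Delta}|z\psi|$. Let $\one$ be the functional equal to $1$ on $\Delta$. Each $M_{u,y}$ preserves the order, and $P_u\one=\one$.

For an event $G\subset B^{\mathbb N}$, let $\Lambda_x(G)\in V^*$ be the functional equal to $z(x,G)$ at $z\in\Delta$. To an invariant event $F\subset\Sigma$ is attached $\phi_x=\Lambda_x(F_x)$. Since $F_x=T^{-n}F_{T^nx}$, for $v=x_{[0,n)}$ and $y\in B^n$,
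\begin{equation}\label{EqHarm}
M_{v,y}\phi_{T^nx}=\Lambda_x([y]\cap F_x),\qquad P_v\phi_{T^nx}=\phi_x .
\end{equation}
In particular, for every source $\mu$ and every invariant $F$,
\begin{equation}\label{EqPreamble}
(u_i\mu)\nu(F)=\mu(\nu P_{u_i})(F)\geq\nu(y_i|u_i)\,\mu z_i(F).
\end{equation}

\begin{proposition}\label{PropAMS}
Let $\mu$ be an AMS source and $z\in\Delta$. Every invariant event that is null for $\overline\mu z_*$ is null for $\mu z$, and $\mu z$ is AMS.
\end{proposition}

\begin{proof}
Let $F$ be invariant with $\overline\mu z_*(F)=0$. By (\ref{EqDom}), $\phi_x=0$ $\overline\mu$-a.e. The set of $x$ such that $\phi_{T^nx}=0$ for infinitely many $n$ is invariant and has full $\overline\mu$-measure, hence full $\mu$-measure. On this set $\phi_x=0$ by (\ref{EqHarm}). Thus $\mu z(F)=0$.

Next, for words $u,y$ of equal length,
$$
\overline\mu z_*\big(T^{-n}([u]\times[y])\big)=\sum_{t\in A^n}\overline\mu([tu])\,(z_*P_t)(y|u)\leq c\,\overline\mu([u])\,z_*(y|u).
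$$
The Ces\`aro means of the shifts of $\overline\mu z_*$ therefore have densities at most $c$ with respect to $\overline\mu z_*$. By weak compactness in $L^2$, a subsequence converges on every event to a probability $\eta$. This limit is stationary and agrees with $\overline\mu z_*$ on invariant events. Now (F1) applies.
\end{proof}

\section{Splicing of input words}\label{SecSplice}

In this section, $\mu$ is a stationary ergodic source, extended to $A^{\mathbb Z}$. The objects $\Lambda_x$ and $F_x$ depend only on the nonnegative coordinates of $x$. The next proposition gives a finite test that recognizes which of several invariant events occurs. It also gives a family of input words that can be concatenated at will, with almost no effect on the outcome of the test.

\begin{proposition}\label{PropSplice}
Let $F^1,\dots,F^m$ be a partition of $\Sigma$ into invariant events, and let $\eps>0$. There are a nonempty word $s$, a set $\Omega\subset\{x\in A^{\mathbb Z}:x_{[0,|s|)}=s\}$ with $\mu(\Omega)>0$, and a partition $G^1,\dots,G^m$ of $B^{\mathbb N}$ into unions of cylinders of length $|s|$, with the following properties. Let $\gamma^i$ be the common value of $\Lambda_x(G^i)$ for $x\in\Omega$. Call $x_{[0,n)}$ a \emph{return word} if $n\geq|s|$ and $x,T^nx\in\Omega$.
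\begin{enumerate}
\item For $x\in\Omega$, $\big\|\Lambda_x\big(\bigcup_i(G^i\triangle F^i_x)\big)\big\|\leq\eps$.
\item For every finite concatenation $w$ of return words and every $i$, $\|P_w\gamma^i-\gamma^i\|\leq\eps$.
\end{enumerate}
\end{proposition}

The proof uses a lemma on ranks. Put $\phi^i_x=\Lambda_x(F^i_x)$ and $\phi_x=(\phi^1_x,\dots,\phi^m_x)$. For a word $t$ and a tuple $\psi\in(V^*)^m$, let
$$
\rk(t,\psi)=\sum_{i=1}^m\dim\operatorname{span}\{M_{t,y}\psi^i:y\in B^{|t|}\}.
$$
Let $k\leq md$ be the largest integer such that, for some $\ell\geq0$, the event
\begin{equation}\label{EqMaxRank}
\rk(x_{[0,\ell)},\phi_{T^\ell x})=k
\end{equation}
has positive probability. Fix such an $\ell$, and define
$$
\cZ(x)=\{\psi:\rk(x_{[-j,0)},\psi)\leq k\text{ for all }j\geq0\}.
$$

\begin{lemma}\label{LemRank}
The map $x\mapsto\cZ(x)$ takes countably many values, each on a Borel set. Almost surely $\phi_x\in\cZ(x)$. If $v=x_{[0,n)}$ and $\psi\in\cZ(T^nx)$, then $\rk(v,\psi)\leq k$ and $P_v\psi\in\cZ(x)$.
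\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemRank}]
The number $\rk(t,\psi)$ is the rank of a block diagonal matrix whose entries are linear in $\psi$. Hence $\{\psi:\rk(t,\psi)\leq k\}$ is an algebraic set. Let $\cZ_J(x)$ be defined as $\cZ(x)$, with $j\leq J$ only. It depends only on the word $x_{[-J,0)}$. By Hilbert's basis theorem, $\cZ_J(x)=\cZ(x)$ for all large $J$. This proves the first assertion.

The second follows from the stationarity of $\mu$ and the maximality of $k$. For the third, $\psi\in\cZ(T^nx)$ gives $\rk(tv,\psi)\leq k$ for every $t=x_{[-j,0)}$, $j\geq0$. Moreover $\rk(t,P_v\psi)\leq\rk(tv,\psi)$, because $M_{t,y}P_v=\sum_{y'}M_{tv,yy'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropSplice}]
\emph{Choice of $\Omega$.} Start from the event (\ref{EqMaxRank}). By (\ref{EqHarm}), Lemma~\ref{LemRank} and countable additivity, it has a subset of positive measure on which two conditions hold. First, $\cZ(x)$ is a fixed set $\cZ$, and $\phi_x\in\cZ$. Second, there are fixed sets $Y^i\subset B^\ell$ with $\sum_i|Y^i|=k$, and a fixed $K\geq1$, such that
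\begin{equation}\label{EqCond}
\sum_{y\in Y^i}|a_y|\leq K\Big\|\sum_{y\in Y^i}a_y\Lambda_x([y]\cap F^i_x)\Big\|
\end{equation}
for all $i$ and all real coefficients $a_y$.

Choose $\delta>0$ so that, with $\delta'=5mK\delta$,
$$
\delta+\delta'\leq\min\{\eps,1/(2K)\}.
$$
For each $x$, approximate the partition $(F^i_x)$ by cylinder sets under $z_*(x,\cdot)$. By (\ref{EqDom}), this gives a partition $(G^i)$ into unions of cylinders of some length $n_0>\ell$ that satisfies statement 1 with $\delta$ in place of $\eps$. There are countably many possibilities for $n_0$, $(G^i)$ and $s=x_{[0,n_0)}$. Let $\Omega$ be a further subset of positive measure on which they are constant. Then $\|\phi^i_x-\gamma^i\|\leq\delta$ on $\Omega$.

\emph{An invariant set.} Let
$$
\mathcal D=\Big\{\psi\in\cZ:\ \sum_i\psi^i=\one,\quad 0\leq\psi^i\leq2K\gamma^i+\delta\one\ \text{ for all }i\Big\}.
$$
It contains $\phi_x$ for every $x\in\Omega$. It will be shown that, for every return word $v$ and every $\psi\in\mathcal D$,
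\begin{equation}\label{EqStep}
\|P_v\psi^i-\gamma^i\|\leq\delta'\ \text{ for all }i,\qquad\text{and}\qquad P_v\psi\in\mathcal D.
\end{equation}
By induction, (\ref{EqStep}) gives $\|P_w\phi^i_x-\gamma^i\|\leq\delta'$ for $x\in\Omega$ and every concatenation $w$. Since $P_w$ does not increase norms, statement 2 follows.

Let $v=x_{[0,n)}$ with $n\geq|s|$ and $x,T^nx\in\Omega$, and regard each $G^i$ as a subset of $B^n$. Since $T^nx\in\Omega$, $\psi^i\leq2K\phi^i_{T^nx}+3K\delta\one$. By (\ref{EqHarm}),
\begin{equation}\label{EqMismatch}
\sum_i\sum_{y\notin G^i}M_{v,y}\psi^i\leq\sum_i\big(2K\Lambda_x(F^i_x\setminus G^i)+3K\delta\one\big)\leq\delta'\one .
\end{equation}
As $\sum_j\psi^j=\one$, it follows that for every set of words $S\subset G^i$,
\begin{equation}\label{EqClose}
0\leq\Lambda_x(S)-\sum_{y\in S}M_{v,y}\psi^i=\sum_{j\neq i}\sum_{y\in S}M_{v,y}\psi^j\leq\delta'\one .
\end{equation}
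The first part of (\ref{EqStep}) follows from (\ref{EqMismatch}) and from (\ref{EqClose}) with $S=G^i$.

For the second part, define for $y\in Y^i$
$$
h^i_y=\sum_{y'\in G^i\cap[y]}M_{v,y'}\psi^i .
$$
By (\ref{EqClose}), $0\leq h^i_y\leq\gamma^i$ and
$$
\|h^i_y-\Lambda_x([y]\cap F^i_x)\|\leq\delta'+\delta\leq1/(2K).
$$
With (\ref{EqCond}), this yields
\begin{equation}\label{EqCond2}
\sum_{y\in Y^i}|a_y|\leq2K\Big\|\sum_{y\in Y^i}a_yh^i_y\Big\| .
\end{equation}
Thus the $h^i_y$, $y\in Y^i$, are linearly independent elements of the space $H^i=\operatorname{span}\{M_{v,y'}\psi^i:y'\in B^n\}$. On the other hand, Lemma~\ref{LemRank} gives
$$
\sum_i\dim H^i=\rk(v,\psi)\leq k=\sum_i|Y^i|.
$$
So for each $i$ they form a basis of $H^i$. The functional $P_v\psi^i$ lies in $H^i$ and has norm at most $1$. By (\ref{EqCond2}), it equals $\sum_ya_yh^i_y$ with $\sum_y|a_y|\leq2K$. Therefore $P_v\psi^i\leq2K\gamma^i$. Finally, the $P_v\psi^i$ are nonnegative and sum to $\one$, and $P_v\psi\in\cZ$ by Lemma~\ref{LemRank}. This proves (\ref{EqStep}).
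\end{proof}

\section{Ergodicity of finite-dimensional channels}\label{SecErgodic}

It is now shown that periodic sources approximate both the ergodic components of a hookup and their weights. The characterization of ergodic channels follows.

\begin{theorem}\label{ThPeriodic}
Let $\nu$ be a finite-dimensional channel and $\mu$ a stationary ergodic source. There are words $v_1,v_2,\dots$ such that $\cL(\mu_{v_j}z)$ converges weakly to $\cL(\mu z)$ for every $z\in\Delta$, and in particular for $z=\nu$.
\end{theorem}

\begin{proof}
Enumerate the cylinders of $\Sigma$ as $C_1,C_2,\dots$. The metric
$$
\varrho(\lambda,\lambda')=\sum_j2^{-j}|\lambda(C_j)-\lambda'(C_j)|
$$
is convex, is at most $1$, and makes the set of probabilities on $\Sigma$ compact. Given $\theta>0$, partition this set into Borel sets $\mathcal P^1,\dots,\mathcal P^m$ of diameter at most $\theta$, and pick $\lambda^i\in\mathcal P^i$. Apply Proposition~\ref{PropSplice} to $F^i=\{\cE\in\mathcal P^i\}$ and $\eps=\theta/m$.

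By the ergodic theorem, Proposition~\ref{PropAMS} and (F2), some $x\in\Omega$ has the following properties:
\begin{itemize}
\item $T^nx\in\Omega$ for infinitely many $n\geq0$;
\item $\frac1n\sum_{j<n}\phi^i_{T^jx}\to\int\phi^i\,d\mu$ for all $i$;
\item $\cE_n(x,y)\to\cE(x,y)$ for $z_*(x,\cdot)$-a.e.\ $y$.
\end{itemize}
Let $n$ be a large return time and $v=x_{[0,n)}$. Feed $v^\infty$ into a channel $z\in\Delta$ and cut the output into blocks of length $n$. For $j\geq0$, let $L_j$ be the index $i$ such that block $j$ lies in $G^i$.

The first block has the same law as under the input $x$. Changing a sequence after time $n$ changes $\cE_n$ by $o(1)$, uniformly. Hence the third property, (\ref{EqDom}) and statement 1 of Proposition~\ref{PropSplice} give, for large $n$ and all $z\in\Delta$,
\begin{equation}\label{EqBlock}
\EE\,\varrho(\cE_n,\lambda^{L_0})\leq\theta+2\eps .
\end{equation}
For $j\geq1$, Proposition~\ref{PropSplice} gives $P_v^{j-1}\gamma^i\geq\phi^i_{T^nx}-2\eps\one$. With (\ref{EqHarm}),
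\begin{align*}
\Pr(L_j\neq L_0)&=\sum_i\sum_{y\in G^i}zM_{v,y}(\one-P_v^{j-1}\gamma^i)\\
&\leq\sum_iz(x,G^i\setminus F^i_x)+2\eps\leq3\eps .
\end{align*}
Inequality (\ref{EqBlock}), applied to $zP_v^j$, then shows that $\EE\,\varrho(\cE_n\circ T^{jn},\lambda^{L_0})\leq\theta+5\eps$ for all $j$. The point mass at $v^\infty$ is an AMS source, so the Ces\`aro means of $\cE_n\circ T^{jn}$ converge a.s.\ to $\cE$. By convexity,
\begin{equation}\label{EqLabel}
\EE\,\varrho(\cE,\lambda^{L_0})\leq\theta+5\eps\qquad\text{for all }z\in\Delta .
\end{equation}

The source $\mu_v$ emits $x_{[j,n)}v^\infty$, with $j$ uniform in $\{0,\dots,n-1\}$. As $\cE$ is invariant, $\cL(\mu_vz)$ is the law of $\cE$ when $v^\infty$ is fed into $z'=\frac1n\sum_{j<n}zP_{x_{[j,n)}}$. For this channel, $\Pr(L_0=i)=z'\gamma^i$ is within $\eps$ of
$$
z'\phi^i_{T^nx}=\frac1n\sum_{j<n}z\phi^i_{T^jx}.
$$
For large $n$ it is thus within $2\eps$ of $\mu z(F^i)$, uniformly in $z$. By (\ref{EqLabel}), the Kantorovich distance from $\cL(\mu_vz)$ to $\sum_i\mu z(F^i)\delta_{\lambda^i}$ is at most $\theta+5\eps+m\eps\leq7\theta$. The distance from the latter law to $\cL(\mu z)$ is at most $\theta$, and $\theta$ was arbitrary.
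\end{proof}

\begin{corollary}\label{CorCriterion}
A finite-dimensional channel $\nu$ is ergodic on stationary sources if and only if $\mu_v\nu$ is ergodic for every nonempty word $v$. Moreover, the following statements are equivalent:
\begin{enumerate}
\item $\nu$ is ergodic;
\item for every nonempty word $v$ there is a law $\lambda_v$ such that, for every word $u$, $\cE(uv^\infty,y)=\lambda_v$ for $\nu(uv^\infty,\cdot)$-a.e.\ $y$;
\item $z_*$ is ergodic on stationary sources.
\end{enumerate}
\end{corollary}

\begin{proof}
A weak limit of point masses is a point mass, so the first assertion follows from Theorem~\ref{ThPeriodic} and (F2).
\begin{description}
\item[(1)$\Rightarrow$(2)] Take a source carried by the countable set of sequences $uv^\infty$ and charging each of them. It agrees with $\mu_v$ on invariant events, so it is AMS and ergodic. Apply (F2) to its hookup.
\item[(2)$\Rightarrow$(3)] By (\ref{EqPreamble}), $\cE=\lambda_v$ a.s.\ under $\mu_vz_*$. Apply Theorem~\ref{ThPeriodic} with $z=z_*$.
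\item[(3)$\Rightarrow$(1)] If $\mu$ is AMS and ergodic, then $\overline\mu z_*$ is ergodic. Apply Proposition~\ref{PropAMS}.\qedhere
\end{description}
\end{proof}

{\bf Remark.} Finite dimension cannot be dropped. Let a channel toss one coin, repeat the result as long as the input contains no cube $www$, and emit a blank ever after. It satisfies statement 2. Its hookup with the stationary Thue--Morse source, which is ergodic and cube-free, is not ergodic.

\section{Capacity of finite-dimensional channels}\label{SecCapacity}

This section identifies the strong converse threshold, and shows that ergodic channels attain it reliably.

Let $s_n(R)$ be the largest average probability of correct decoding over codes for $\nu$ of length $n$ with $\lceil2^{nR}\rceil$ messages. For a law $p$ on $A^n$, let $I(p;z)$ be the mutual information of the first $n$ inputs and outputs of $z$, and let $P_p=\sum_up(u)P_u$. Define
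$$
C_n^*=\min_{Q}\ \max_{z\in\Delta,\,u\in A^n}D\big(z(\cdot|u)\,\|\,Q\big),\qquad C^*=\inf_n\frac{C_n^*}{n},
$$
where $Q$ ranges over the laws on $B^n$.

\begin{theorem}\label{ThCoding}
Let $\nu$ be a finite-dimensional channel.
\begin{enumerate}
\item If $R>C^*$, then $s_n(R)\to0$ exponentially. There is $\alpha>0$ such that $\liminf_ns_n(R)\geq\alpha$ for all $R<C^*$.
\item Under the hookup with any AMS source, $\iota\leq C^*$ a.s. Equality has positive probability for some source $u\mu$ with $\mu$ stationary and ergodic.
\item Suppose that $\nu$ is ergodic, or merely that $(u\mu)\nu$ is ergodic for every word $u$ and every stationary ergodic $\mu$. Then $s_n(R)\to1$ for all $R<C^*$, and
$$
C^*=\lim_{n\to\infty}\frac1n\max_pI(p;\nu).
$$
This value is the information rate of one of the hookups $(u\mu)\nu$.
\item Without any ergodicity assumption,
$$
C^*=\sup\Big\{\frac1nI(p;z):\ n\geq1,\ p\text{ a law on }A^n,\ z\in\Delta,\ zP_p=z\Big\}.
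$$
There is an algorithm that computes $C^*$ to any prescribed accuracy for every rational channel.
\end{enumerate}
\end{theorem}

Three lemmas are needed. The first adapts the method of \cite{Arimoto}.

\begin{lemma}\label{LemConverse}
For $z\in\Delta$, $\limsup_n\frac1n\max_pI(p;z)\leq C^*$. For $R>C^*$, $s_n(R)\to0$ exponentially.
\end{lemma}

\begin{proof}
Fix $r$ and a law $Q$ attaining $C_r^*$. Let $Q_n$ be the product of $\lfloor n/r\rfloor$ copies of $Q$ and of the uniform law on the remaining letters. Given the past, each output block is produced by a channel of $\Delta$. The chain rule gives $D(z(\cdot|u)\|Q_n)\leq nC_r^*/r+O(1)$ for all $u\in A^n$, which proves the first assertion.

Now let $C_r^*/r<R'<R$. R\'enyi divergences of order $1+\beta$ decrease to $D$ as $\beta\downarrow0$. By Dini's theorem on $\Delta$, there is $\beta>0$ with
$$
\sum_yz(y|u)^{1+\beta}Q(y)^{-\beta}\leq2^{\beta rR'}\qquad(z\in\Delta,\ u\in A^r).
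$$
Iterating over blocks, $\sum_y\nu(y|u)^{1+\beta}Q_n(y)^{-\beta}=O(2^{\beta nR'})$ uniformly in $u\in A^n$. For a code with $J\geq2^{nR}$ codewords $w_j$ and disjoint decoding sets $D_j$, H\"older's inequality gives
\begin{align*}
\frac1J\sum_j\nu(D_j|w_j)&\leq O(2^{\beta nR'})^{\frac1{1+\beta}}\Big(\frac1J\sum_jQ_n(D_j)\Big)^{\frac\beta{1+\beta}}\\
&=O\big(2^{-n(R-R')\beta/(1+\beta)}\big).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{LemComponent}
There is a stationary ergodic source $\mu$ with $\mu z_*(\iota\geq C^*)>0$.
\end{lemma}

\begin{proof}
By the minimax formula for capacity \cite{CK}, $C_n^*=I(\zeta,X;Y)$ for some finitely supported random pair $(\zeta,X)$ in $\Delta\times A^n$, where $Y$ has conditional law $\zeta(\cdot|X)$. Extend $(X,Y)$ by fixed letters, and average the laws of its first $n$ shifts. Along a subsequence, these averages converge weakly to a stationary law $\lambda$. Let $\mu$ be its input marginal. Limits in $n$ below are taken along this subsequence.

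Fix $r$ and $j\leq n-r$. Given $(\zeta,X,Y_{[0,j)})$, the block $Y_{[j,j+r)}$ is produced by a channel of $\Delta$. By (\ref{EqDom}), its conditional law is at most $c\,z_*(\cdot|X_{[j,j+r)})$. This implies $\lambda\leq c\,\mu z_*$, and also
$$
H(Y_{[j,j+r)}\mid\zeta,X,Y_{[0,j)})\geq-\EE\log z_*(Y_{[j,j+r)}|X_{[j,j+r)})-\log c .
$$
The left sides sum over $j$ to at most $rH(Y|\zeta,X)$. Passing to the limit and using Gibbs' inequality,
$$
\liminf_n\frac1nH(Y|\zeta,X)\geq\frac1r\big(H_\lambda(Y_{[0,r)}|X_{[0,r)})-\log c\big).
$$
The chain rule and the concavity of conditional entropy give
$$
\limsup_n\frac1nH(Y)\leq H_\lambda(Y_r|Y_{[0,r)}).
$$
Subtract and let $r\to\infty$. The information rate of $\lambda$ is at least $C^*$. By (F3) this rate is $\int\iota\,d\lambda$, so $\lambda(\iota\geq C^*)>0$ and hence $\mu z_*(\iota\geq C^*)>0$. The same inequality then holds for some ergodic component of $\mu$.
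\end{proof}

For a law $p$ on $A^n$ and $z\in\Delta$, let $z^p=\lim_J\frac1J\sum_{j<J}zP_p^j$. The limit exists because the powers of $P_p$ are bounded. It lies in $\Delta$ and is fixed by $P_p$.

\begin{lemma}\label{LemLower}
For every $R<C^*$ there are $n$, a rational law $p$ on $A^n$ and a residual $z$ of $\nu$ such that $I(p;z^p)\geq nR$.
\end{lemma}

\begin{proof}
Assume $C^*>0$, the other case being trivial. Take $\mu$ from Lemma~\ref{LemComponent}, and let $F=\{\iota\geq C^*\}$ and $\phi_x=\Lambda_x(F_x)$.

Let $g(x)$ be the supremum of $z\phi_x$ over the residuals $z$ of $\nu$. By (\ref{EqHarm}), $g(x)\leq g(Tx)$, so $g$ is a.e.\ constant. For $x$ in a set of positive measure, some residual $z$ has $z(x,F_x)>0$. Under $z(x,\cdot)$, the conditional probability of $F_x$ given $n$ outputs is at most $g(T^nx)$, and it tends to $1$ on $F_x$ by martingale convergence. Hence $g=1$ a.e.

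Apply Proposition~\ref{PropSplice} to $F^1=F$, $F^2=\Sigma\setminus F$ and a small $\eps$. As $g=1$ a.e., some residual $z$ has $z\gamma^1\geq1-2\eps$. By ergodicity, $\mu(\Omega\cap T^{-n}\Omega)\geq\mu(\Omega)^2/2$ for infinitely many $n\geq|s|$. For such an $n$, choose a probability $\mu'\leq4\mu(\Omega)^{-2}\mu$, carried by $\Omega\cap T^{-n}\Omega$, under which the law $p$ of $x_{[0,n)}$ is rational.

The law $p$ is carried by return words, so $z^p\gamma^1\geq1-3\eps$. Hence the hookup $\lambda'=\mu'z^p$ satisfies
$$
\lambda'(F)\geq1-4\eps,\qquad\lambda'\leq\kappa\,\mu z_*,
$$
where $\kappa=4c\,\mu(\Omega)^{-2}$ does not depend on $n$. Let $S_n$ be the set of pairs of words of length $n$ at which the information density of $\mu z_*$ exceeds $n(C^*-\eps)$. By (F3), $\mu z_*(F\setminus S_n)\to0$, so $\lambda'(S_n)\geq1-5\eps$ for large $n$. The product of the two marginals of $\lambda'$ gives $S_n$ a mass at most $\kappa^22^{-n(C^*-\eps)}$. By the data processing inequality,
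$$
I(p;z^p)\geq(1-5\eps)\big(n(C^*-\eps)-2\log\kappa\big)-1 .
$$
This exceeds $nR$ if $\eps$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThCoding}]
Shannon's bound \cite{Shannon} states that, for any input law and any $t>0$, some code with $J$ messages has error at most $\Pr(i_n\leq\log J+t)+2^{-t}$. With Proposition~\ref{PropAMS} and (F3), it gives
\begin{equation}\label{EqDirect}
\liminf_ns_n(R)\geq\eta\nu(\iota>R)\qquad\text{for every AMS source }\eta .
\end{equation}
By Lemma~\ref{LemComponent} and (\ref{EqPreamble}), $\alpha=(u_i\mu)\nu(\iota\geq C^*)$ is positive for some $i$. The source $u_i\mu$ is AMS and ergodic. Statements 1 and 2 now follow from (\ref{EqDirect}) and Lemma~\ref{LemConverse}.

Under the hypothesis of statement 3, $\alpha=1$. By (F3), the information rate of $(u_i\mu)\nu$ is then $C^*$. Lemma~\ref{LemConverse} supplies the matching upper bound on $\frac1n\max_pI(p;\nu)$.

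For statement 4, let $zP_p=z$ and feed $z$ with $J$ independent blocks of law $p$. Each input block and its output block have mutual information $I(p;z)$. Since the input blocks are independent, the total information is at least $J\,I(p;z)$. Lemma~\ref{LemConverse} gives $I(p;z)\leq nC^*$, and Lemma~\ref{LemLower} completes the formula.

Now let the data (\ref{EqMatrix}) be rational. Linear algebra provides a basis of residuals and the rational matrices of the $M_{a,b}$. For a residual $z$ and a rational $p$, $z^p$ is the projection of $z$ on the kernel of $\mathrm{Id}-P_p$ along its range, so it can be computed exactly. Enumerating $(n,p,z)$ gives computable lower bounds with supremum $C^*$.

For upper bounds, let $\Delta_r$ be the set of $z\in V$ with $z\one=1$ and $z(y|u)\geq0$ for $|u|\leq r$. An element of $V$ is determined by its values on words of length less than $d$. So for $r\geq\max(n,d)$ the $\Delta_r$ are rational polytopes, and they decrease to $\Delta$. Replacing $\Delta$ by $\Delta_r$ in $C_n^*$ gives the capacity of a finite memoryless channel, whose inputs are the pairs of a vertex and a word. This number is computable. It decreases to $C_n^*$ as $r\to\infty$, as one sees by using a nearly optimal $Q$ of full support and compactness. Enumerating $(n,r)$ thus gives computable upper bounds with infimum $C^*$. The algorithm runs both enumerations until the bounds are close enough.
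\end{proof}

{\bf Remarks.}
\begin{itemize}
\item For a finite-state channel whose $q$ states can all be reached, $C^*$ is Gallager's upper capacity $\overline C=\lim_n\frac1n\max_{s,p}I(p;\nu_s)$, where $\nu_s$ starts in state $s$. Indeed, each $\nu_s$ is at most a multiple of some $\nu P_u$, hence of $z_*$. Lemmas~\ref{LemConverse} and~\ref{LemComponent} therefore remain valid when $\Delta$ is replaced by the set of mixtures of the $\nu_s$. By statement 1, this leaves $C^*$ unchanged. The new $C_n^*$ is subadditive and within $\log q$ of $\max_{s,p}I(p;\nu_s)$.
\item In infinite dimension, ergodicity does not make the capacity an information rate of an AMS source. Let a channel on $\{0,1,\#\}$ copy its input as long as $\#$ has occurred exactly at the square positions, and emit $\#$ ever after. Under an AMS source, $\#$ a.s.\ occurs finitely often or with positive density, so the output is eventually constant. The channel is ergodic and all these information rates vanish, yet its capacity is one bit.
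\end{itemize}

\section{Deciding ergodicity}\label{SecDecision}

Corollary~\ref{CorCriterion} involves infinitely many periodic inputs. For finite-state channels they are reduced here to finitely many linear tests. For quantum memory no effective reduction exists.

\begin{theorem}\label{ThDecision}
Deciding whether a rational finite-state channel is ergodic is PSPACE-complete. For rational channels with quantum memory, the problem is undecidable. Both assertions also hold for ergodicity on stationary sources.
\end{theorem}

The upper bound rests on a lemma. Consider a finite-state channel with $q$ states and initial law $\pi$, and let $W_v$ be the state transition matrix of the input word $v$. For nonempty $v$, let $S(v)$ be the union of the supports of $\pi W_t$ over the nonempty suffixes $t$ of $v$. The \emph{type} of $v$ consists of $S(v)$ and the zero pattern of $W_v$. The type of $vv'$ is determined by those of $v$ and $v'$, so the types form a semigroup with at most $2^{q^2+q}$ elements.

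Call a recurrent class of $W_v$ \emph{active} if it can be reached from $S(v)$. The active classes depend only on the type. Let $\sigma_{v,C}$ be the stationary law of $W_v$ on the class $C$. Call $v$ \emph{split} if, for two active classes $C$ and $C'$, the initial laws $\sigma_{v,C}$ and $\sigma_{v,C'}$ give different output laws on the input $v^\infty$.

A word is \emph{primitive} if it is not a proper power. For an idempotent type $\tau$, let $w_\tau$ be its lexicographically first shortest word, and let $r_\tau$ be the primitive word of which $w_\tau$ is a power.

\begin{lemma}\label{LemFinite}
The channel fails to be ergodic on stationary sources if and only if some idempotent type $\tau$ satisfies one of the following conditions:
\begin{enumerate}
\item $r_\tau$ is split;
\item some word of type $\tau$ is not a power of $r_\tau$, and there are active classes $C,C'$ and a word $t$ of type $\tau$ such that $\sigma_{w_\tau,C}$ and $\sigma_{w_\tau,C'}$ give different output laws on the input $t$.
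\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{LemFinite}]
Under $\mu_v\nu$, the state observed between copies of $v$ ends in an active class, and each active class has positive probability. On the class $C$, by the ergodic theorem for finite Markov chains, $\cE$ is the average over $|v|$ shifts of the joint law obtained from $v^\infty$ and $\sigma_{v,C}$. So $v$ is split whenever $\mu_v\nu$ is not ergodic. The converse holds for primitive $v$, because the output law is then recovered from $\cE$ by conditioning on the input $v^\infty$. In particular, condition 1 is sufficient.

If the type of $v$ is idempotent, then $W_v$ is strictly positive on each recurrent class $C$. Hence $\sigma W_v^j\to\sigma_{v,C}$, uniformly over the laws $\sigma$ on $C$.

Assume condition 2 and put $w=w_\tau$. After appending a word of type $\tau$ if necessary, $t$ is not a power of $r_\tau$, so $t$ and $w$ do not commute. By \cite{LS}, an equation $t^iw^j=u^l$ with $i,j,l\geq2$ forces $t$ and $w$ to commute. Thus $v_j=t^2w^j$ is primitive for $j\geq2$. It has type $\tau$, and $\sigma_{v_j,C}=\sigma_{v_j,C}W_t^2W_w^j\to\sigma_{w,C}$, and likewise for $C'$. So $v_j$ is split for large $j$, and $\mu_{v_j}\nu$ is not ergodic.

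Conversely, suppose that the channel is not ergodic on stationary sources. By Corollary~\ref{CorCriterion}, some $\mu_v\nu$ is not ergodic. Replace $v$ by a power whose type $\tau$ is idempotent. This does not change $\mu_v$, so $v$ is split. If $v$ is a power of $r_\tau$, then $\mu_v=\mu_{r_\tau}$ and condition 1 holds. Otherwise, suppose that condition 2 fails. The laws $\sigma_{w_\tau,C}$, $C$ active, then give the same output law on every $v^j$, hence on $v^\infty$. The same is true of the laws $\sigma_{w_\tau,C}W_v^j$, and of their limits $\sigma_{v,C}$. This contradicts the fact that $v$ is split.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThDecision}]
\emph{Upper bound.} Start the channel from the uniform law on its reachable states. The resulting channel and $z_*$ are each at most a multiple of the other. By Corollary~\ref{CorCriterion}, it therefore suffices to decide ergodicity on stationary sources, that is, the conditions of Lemma~\ref{LemFinite}.

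The words of type $\tau$, and the powers of $r_\tau$, are recognized by deterministic automata of exponential size. Finding $w_\tau$ and $r_\tau$, and comparing these two languages, require only graph reachability and comparison of words. The stationary laws come from an iterated matrix product and a linear system.

What remains are tests of the following form. Given a rational row vector $\xi$ and an automaton with $J$ states, does $\xi N_{t,y}e$ vanish for all accepted $t$ and all $y$? Here $N_{t,y}$ is the product in (\ref{EqMatrix}). The product with the automaton has linear dimension $qJ$, so only the lengths $l<qJ$ need to be examined. For each $l$, the sum of $(\xi N_{t,y}e)^2$ over accepted $t$ of length $l$ and all $y$ is obtained from the $l$-th power of a matrix of size $q^2J$. That matrix is built from the automaton and the matrices $\sum_bN_{a,b}\otimes N_{a,b}$.

Reachability, iterated matrix products and determinants are in uniform NC \cite{Cook}, and hence need only polylogarithmic space \cite{Borodin}. A bounded number of such stages are composed on objects of exponential size. The whole test thus uses polynomial space.

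\emph{Lower bounds.} Let an automaton over an alphabet $A_0$ accept each word $w$ with probability $a(w)$, and ask whether $a(w)=0$ for some nonempty $w$. For probabilistic automata this is PSPACE-hard: choosing transitions at random reduces to it the non-universality problem for nondeterministic automata \cite{MS}. For quantum automata given by rational orthogonal matrices and a final measurement, it is undecidable \cite{BJKP}.

Build a channel with inputs $A_0\cup\{\#\}$ and outputs $\{0,1\}$. Initially it is on or off, with probability $1/2$ each. When off, it stays off and emits $0$. When on, it passes the letters of $A_0$ to the automaton and emits $0$. At the letter $\#$, it switches off and emits $0$ if the word just read is empty or is accepted. Otherwise it emits $1$ and restarts the automaton. This is a rational finite-state or quantum-memory channel, according to the automaton.

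Suppose that $a(w)=0$ for a nonempty $w$. On the input $(w\#)^\infty$, the frequency of the output $1$ takes two values with probability $1/2$ each. So $\mu_{w\#}\nu$ is not ergodic, and both forms of ergodicity fail.

Suppose instead that $a(w)>0$ for all nonempty $w$. Under an AMS source, by Poincar\'e recurrence and (F1), a.s.\ either $\#$ occurs finitely often or some word $\#w\#$, with $w$ over $A_0$, occurs infinitely often. In both cases the output is a.s.\ eventually $0$. On invariant events the hookup then agrees with $\mu\otimes\delta_{0^\infty}$, so the channel is ergodic.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Arimoto} S. Arimoto, On the converse to the coding theorem for discrete memoryless channels, IEEE Trans. Inform. Theory 19 (1973).
\bibitem{BBT} D. Blackwell, L. Breiman, A. J. Thomasian, Proof of Shannon's transmission theorem for finite-state indecomposable channels, Ann. Math. Statist. 29 (1958).
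\bibitem{BJKP} V. D. Blondel, E. Jeandel, P. Koiran, N. Portier, Decidable and undecidable problems about quantum automata, SIAM J. Comput. 34 (2005).
\bibitem{BSP} H. Boche, R. F. Schaefer, H. V. Poor, Shannon meets Turing: non-computability and non-approximability of the finite state channel capacity, arXiv:2008.13270.
\bibitem{Borodin} A. Borodin, On relating time and space to size and depth, SIAM J. Comput. 6 (1977).
\bibitem{BM} T. Bousch, J. Mairesse, Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture, J. Amer. Math. Soc. 15 (2002).
\bibitem{CSZ} K. Chatterjee, R. Saona, B. Ziliotto, Finite-memory strategies in POMDPs with long-run average objectives, Math. Oper. Res. 47 (2022).
\bibitem{Cook} S. A. Cook, A taxonomy of problems with fast parallel algorithms, Inform. Control 64 (1985).
\bibitem{CK} I. Csisz\'ar, J. K\"orner, Information Theory, 2nd ed., Cambridge University Press, 2011.
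\bibitem{EMG} J. Eisert, M. P. M\"uller, C. Gogolin, Quantum measurement occurrence is undecidable, Phys. Rev. Lett. 108 (2012).
\bibitem{EP} D. Elkouss, D. P\'erez-Garc\'ia, Memory effects can make the transmission capability of a communication channel uncomputable, Nature Commun. 9 (2018).
\bibitem{FS} U. Faigle, A. Sch\"onhuth, Asymptotic mean stationarity of sources with finite evolution dimension, IEEE Trans. Inform. Theory 53 (2007).
\bibitem{FGK} R. J. Fontana, R. M. Gray, J. C. Kieffer, Asymptotically mean stationary channels, IEEE Trans. Inform. Theory 27 (1981).
\bibitem{Gallager} R. G. Gallager, Information Theory and Reliable Communication, Wiley, 1968.
\bibitem{Gray} R. M. Gray, Entropy and Information Theory, 2nd ed., Springer, 2011.
\bibitem{GDG} R. M. Gray, M. O. Dunham, R. L. Gobbi, Ergodicity of Markov channels, IEEE Trans. Inform. Theory 33 (1987).
\bibitem{GK} R. M. Gray, J. C. Kieffer, Asymptotically mean stationary measures, Ann. Probab. 8 (1980).
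\bibitem{GO} R. M. Gray, D. S. Ornstein, Block coding for discrete stationary $\bar d$-continuous noisy channels, IEEE Trans. Inform. Theory 25 (1979).
\bibitem{Kieffer} J. C. Kieffer, Block coding for weakly continuous channels, IEEE Trans. Inform. Theory 27 (1981).
\bibitem{KR} J. C. Kieffer, M. Rahe, Markov channels are asymptotically mean stationary, SIAM J. Math. Anal. 12 (1981).
\bibitem{KW} D. Kretschmann, R. F. Werner, Quantum channels with memory, Phys. Rev. A 72 (2005).
\bibitem{LW} J. C. Lagarias, Y. Wang, The finiteness conjecture for the generalized spectral radius of a set of matrices, Linear Algebra Appl. 214 (1995).
\bibitem{LS} R. C. Lyndon, M. P. Sch\"utzenberger, The equation $a^M=b^Nc^P$ in a free group, Michigan Math. J. 9 (1962).
\bibitem{MS} A. R. Meyer, L. J. Stockmeyer, The equivalence problem for regular expressions with squaring requires exponential space, Proc. 13th Symp. Switching and Automata Theory, 1972.
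\bibitem{Partha} K. R. Parthasarathy, On the category of ergodic measures, Illinois J. Math. 5 (1961).
\bibitem{SJ} A. Sch\"onhuth, H. Jaeger, Characterization of ergodic hidden Markov sources, IEEE Trans. Inform. Theory 55 (2009).
\bibitem{Shannon} C. E. Shannon, Certain results in coding theory for noisy channels, Inform. Control 1 (1957).
\bibitem{Simon} F. Simon, One-sided asymptotically mean stationary channels, arXiv, March 2014.
\bibitem{Sujan} \v S. \v Sujan, On the capacity of asymptotically mean stationary channels, Kybernetika 17 (1981).
\end{thebibliography}

\end{document}
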